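\documentclass[a4paper,12pt]{amsart}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\def\bb{{\mathbf b}}
\def\br{{\mathbf r}}
\def\bs{{\mathbf s}}
\def\bu{{\mathbf u}}
\def\bv{{\mathbf v}}
\def\bw{{\mathbf w}}
\def\bx{{\mathbf x}}
\def\by{{\mathbf y}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}

\title[A short proof for a symmetrized Schwarz preconditioner]
{A short convergence proof for a symmetrized Schwarz preconditioner for nonsymmetric definite systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $A$ be a real matrix that is coercive and bounded with respect to a symmetric positive definite matrix $A_0$. Let $B$ and $B_0$ be their additive Schwarz preconditioners, with exact solves on the same subspaces. Ayuso de Dios, Barker and Vassilevski showed that GMRES preconditioned by $Z=BA_0^{-1}B^T$ converges, in the $Z^{-1}$ norm, at a rate controlled by the coercivity and boundedness constants and by the spectral equivalence constants of $A_0$ and $B_0$. We give a self-contained proof that consists of one energy estimate for the local solutions and the expansion of one square. It yields their residual bounds with a rate at least as good. The coercivity and boundedness constants for the pair $(A,Z)$ in the arXiv version of their theorem are incorrect; we give a counterexample and prove that assertion with corrected constants.
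\end{abstract}
\maketitle

\section{Introduction}

Large algebraic systems from finite element discretizations are usually solved by preconditioned Krylov methods, and one would like to know in advance how fast these converge. For a symmetric positive definite (s.p.d.) matrix $A_0$, it is enough to show that the preconditioner $B_0$ is spectrally equivalent to $A_0$. For additive Schwarz preconditioners this has been done in many settings \cite{TW}.

A nonsymmetric system $A\bx=\bb$ is harder, even when $A$ is positive definite. The GMRES bound of Eisenstat, Elman and Schultz \cite{EES} requires the preconditioned matrix to be coercive, and this can fail for the Schwarz preconditioner $B$ of a nonsymmetric discontinuous Galerkin matrix \cite{AA}. Ayuso de Dios, Barker and Vassilevski \cite{ABV} therefore introduced the s.p.d.\ preconditioner $Z=BA_0^{-1}B^T$. They assume that $A$ is coercive and bounded with respect to $A_0$, with constants $c_0,c_1$, and that $B_0$ is spectrally equivalent to $A_0$, with constants $\gamma_0,\gamma_1$. Their main theorem \cite[Theorem 3.1]{ABV} says that $A$ is then coercive and bounded with respect to $Z$, and it bounds the GMRES convergence factor in the $Z^{-1}$ norm in terms of these four constants.

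The proof in \cite{ABV}, the only one known to us, rests on a lemma saying that coercivity and boundedness survive matrix inversion. The lemma is applied to each local matrix, the resulting bilinear estimates are summed, and the lemma is applied again to pass from $B^{-1}$ to $B$. The estimates for $B$ are then converted into singular value bounds for $A_0^{-1/2}B^TA_0^{-1/2}$ and transferred to $Z$, and the theorem of \cite{EES} is invoked.

In this paper we start instead from the identity $\|\br\|_{Z^{-1}}=\|B^{-1}\br\|_{A_0}$, which shows that no estimate for $B$ is needed. We only have to compare the size of a residual $\br$ with that of its Schwarz correction $B^{-1}\br$. Up to constants, the square of each is bounded by the total energy of the local solutions, and that energy is bounded by their product. So the two are comparable, and one Richardson step finishes the proof. The inversion lemma, matrix square roots and GMRES convergence theory are not used.

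Under the same assumptions we obtain the factor $(1-\theta^2)^{1/2}$ with $\theta=(c_0/c_1)^3\gamma_0/\gamma_1$. The factor stated in \cite{ABV} has the exponent $5$ in place of $3$, so the residual bounds stated there follow. One part of the original statement has to be changed: its constants for the pair $(A,Z)$ are false as printed, because two squares are dropped in the proof. Our constants are at least as good as those obtained by restoring the squares.

The ingredients of the argument are classical. Measuring a Schwarz correction by the sum of its local energies is the idea of the fictitious space lemma for s.p.d.\ problems \cite{Nep,GO}, and the two local inequalities that we use also underlie \cite[Lemma 3.1]{ABV}. The Richardson step is the contraction argument of Zarantonello \cite{Zar}, familiar from proofs of the Lax--Milgram lemma. It is also known that GMRES in the inner product of an s.p.d.\ preconditioner admits a better bound than that of \cite{EES}; see Starke \cite{Sta} and Spillane \cite[Theorem 1]{Spi}. Their estimate, together with our Lemma \ref{le:energy} and a coercivity bound for $A^{-1}$, would give the same $\theta$. Nonsymmetric Schwarz methods without symmetrization are studied under different hypotheses by Cai and Widlund \cite{CW} and by Feng and Lorton \cite{FL}. Our contribution is the short route to the theorem of \cite{ABV}, with its corrected and improved constants.

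Section \ref{sec:2} fixes the notation and the assumptions. The whole proof is in Section \ref{sec:3}. Section \ref{sec:4} deduces the estimates for the combined preconditioners of \cite{ABV}, and Section \ref{sec:5} compares the constants and gives the counterexample.

\section{Problem formulation and notation}\label{sec:2}

We consider $A\bx=\bb$ with $A\in\mathbb R^{n\times n}$. The Euclidean norm and the induced matrix norm are denoted by $\|\cdot\|$. For s.p.d.\ matrices $M$ and $N$ we write $\|\bv\|_M^2=\bv^TM\bv$ and $\cond(M)=\|M\|\,\|M^{-1}\|$, and $M\le N$ means that $\|\bv\|_M\le\|\bv\|_N$ for all $\bv$. We use the Cauchy--Schwarz inequality $\br^T\bv\le\|\br\|_{M^{-1}}\|\bv\|_M$, and the fact that $M\le N$ if and only if $N^{-1}\le M^{-1}$, which follows by simultaneous diagonalization.

\medskip
\noindent{\bf Assumption (H0).} {\it The matrix $A_0$ is s.p.d., and the pair $(A,A_0)$ satisfies, with positive constants $(c_0,c_1)$,}
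\begin{equation}\label{H0}
\bv^TA\bv\ge c_0\|\bv\|_{A_0}^2,\qquad
\bw^TA\bv\le c_1\|\bv\|_{A_0}\|\bw\|_{A_0}
\qquad\forall\,\bv,\bw\in\mathbb R^n .
\end{equation}

The choice $\bw=\bv$ shows that $c_0\le c_1$. The choice $\bw=A_0^{-1}A\bv$ shows that
\begin{equation}\label{Abound}
\|A\bv\|_{A_0^{-1}}\le c_1\|\bv\|_{A_0}.
\end{equation}

Let $I_c$ be the coarse interpolation matrix and $I_1,\dots,I_{N_s}$ the subdomain extension matrices. We only need that each has full column rank and that their ranges together span $\mathbb R^n$. All sums run over $k\in\{c,1,\dots,N_s\}$. With $A_k=I_k^TAI_k$, which is nonsingular by coercivity, the two additive Schwarz preconditioners are given by
\begin{equation}\label{B}
B^{-1}=\sum_k I_kA_k^{-1}I_k^T,\qquad
B_0^{-1}=\sum_k I_k(I_k^TA_0I_k)^{-1}I_k^T .
\end{equation}
The second sum is s.p.d. Lemma \ref{le:energy} will show that the first is nonsingular, as the notation suggests. The other assumption is \cite[(3.8)]{ABV}.

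\medskip
\noindent{\bf Assumption (H1).} {\it With positive constants $(\gamma_0,\gamma_1)$, we have $\gamma_0B_0\le A_0\le\gamma_1B_0$, or equivalently $\gamma_0A_0^{-1}\le B_0^{-1}\le\gamma_1A_0^{-1}$.}
\medskip

Given a preconditioner $Z$ and an inner product norm, the GMRES residual $\br_m=\bb-A\bx_m$ is the vector of least norm among all $p(AZ^{-1})\br_0$, where $p$ is a polynomial of degree at most $m$ with $p(0)=1$. Finally, we set
\begin{equation}\label{mu}
\mu_0=\frac{c_0\gamma_0}{c_1^2},\qquad
\mu_1=\frac{\gamma_1}{c_0},\qquad
\theta=\frac{c_0\mu_0}{c_1\mu_1}
=\Big(\frac{c_0}{c_1}\Big)^3\frac{\gamma_0}{\gamma_1}\in(0,1].
\end{equation}

\section{The abstract result}\label{sec:3}

We first compare a residual with its Schwarz correction.

\begin{lemma}\label{le:energy}
Assume {\bf (H0)} and {\bf (H1)}. Then
\begin{equation}\label{equiv}
\mu_0\|\br\|_{A_0^{-1}}\le\|B^{-1}\br\|_{A_0}\le\mu_1\|\br\|_{A_0^{-1}}
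\qquad\forall\,\br\in\mathbb R^n .
\end{equation}
\end{lemma}

\begin{proof}
The sums \eqref{B} do not change if $I_k$ is multiplied on the right by a nonsingular matrix, so we may assume that $I_k^TA_0I_k=I$ for every $k$. Then (H0) gives $\by^TA_k\by\ge c_0\|\by\|^2$ and $\|A_k\by\|\le c_1\|\by\|$ for all local vectors $\by$, and (H1) reads
\begin{equation}\label{frame}
\gamma_0\|\bs\|_{A_0^{-1}}^2\le\sum_k\|I_k^T\bs\|^2\le\gamma_1\|\bs\|_{A_0^{-1}}^2
\qquad\forall\,\bs\in\mathbb R^n .
\end{equation}
Fix $\br\ne0$ and solve the local problems $A_k\by_k=I_k^T\br$. Put $\bu=\sum_kI_k\by_k=B^{-1}\br$ and $E=\sum_k\|\by_k\|^2$. Using \eqref{frame} with $\bs=\br$ and with $\bs=A_0\bu$, we get
\begin{gather*}
\gamma_0\|\br\|_{A_0^{-1}}^2\le\sum_k\|A_k\by_k\|^2\le c_1^2E,\\
\|\bu\|_{A_0}^2=\sum_k\by_k^TI_k^TA_0\bu
\le E^{1/2}\Big(\sum_k\|I_k^TA_0\bu\|^2\Big)^{1/2}
\le(\gamma_1E)^{1/2}\|\bu\|_{A_0}.
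\end{gather*}
The second line says that $\|\bu\|_{A_0}^2\le\gamma_1E$. Since $\br^T\bu=\sum_k\by_k^TA_k\by_k\ge c_0E$, we conclude that
\begin{equation}\label{chain}
\max\Big\{\mu_0\|\br\|_{A_0^{-1}}^2,\ \mu_1^{-1}\|\bu\|_{A_0}^2\Big\}
\le c_0E\le\br^T\bu\le\|\br\|_{A_0^{-1}}\|\bu\|_{A_0}.
\end{equation}
In particular $\bu\neq0$. Cancelling $\|\br\|_{A_0^{-1}}$ or $\|\bu\|_{A_0}$ gives the two bounds in \eqref{equiv}.
\end{proof}

Thus $B$ exists and $Z:=BA_0^{-1}B^T$ is s.p.d. We can now prove \cite[Theorem 3.1]{ABV}, with corrected constants in part (i).

\begin{theorem}\label{th:Z}
Assume {\bf (H0)} and {\bf (H1)}. Let $B$ be defined by \eqref{B}, let $Z=BA_0^{-1}B^T$, and let $\mu_0,\mu_1,\theta$ be as in \eqref{mu}.

{\rm (i)} The pair $(A,Z)$ satisfies {\bf (H0)} with constants
\begin{equation}\label{alpha}
\alpha_0=c_0\mu_0^2=\frac{c_0^3\gamma_0^2}{c_1^4},\qquad
\alpha_1=c_1\mu_1^2=\frac{c_1\gamma_1^2}{c_0^2}.
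\end{equation}
Moreover, $(\mu_0/\mu_1)^2\le\cond(Z)/\cond(A_0)\le(\mu_1/\mu_0)^2$.

{\rm (ii)} For GMRES with preconditioner $Z$ in the norm $\|\cdot\|_{Z^{-1}}$, the residuals $\br_m$ and $\overline\br_m=Z^{-1}\br_m$ satisfy
\begin{equation}\label{weighted}
\|\overline\br_m\|_Z=\|\br_m\|_{Z^{-1}}
\le(1-\theta^2)^{m/2}\|\br_0\|_{Z^{-1}}
=(1-\theta^2)^{m/2}\|\overline\br_0\|_Z .
\end{equation}

{\rm (iii)} For GMRES with right preconditioner $Z$ in the Euclidean norm,
\begin{equation}\label{euclid}
\|\br_m\|\le\cond(Z)^{1/2}\,(1-\theta^2)^{m/2}\|\br_0\| .
\end{equation}
\end{theorem}

\begin{proof}
Since $\|\br\|_{Z^{-1}}=\|B^{-1}\br\|_{A_0}$, Lemma \ref{le:energy} says that
\begin{equation}\label{ZA}
\mu_0^2A_0^{-1}\le Z^{-1}\le\mu_1^2A_0^{-1},
\qquad\text{that is,}\qquad
\mu_0^2Z\le A_0\le\mu_1^2Z .
\end{equation}
Inserting this in \eqref{H0} gives \eqref{alpha}, and comparing extreme eigenvalues gives the bounds on $\cond(Z)$.

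Now take any $\br$, and put $\bv=Z^{-1}\br$ and $\tau=c_0/(c_1\mu_1)^2$. By \eqref{ZA} and \eqref{Abound},
\[
\|A\bv\|_{Z^{-1}}\le c_1\mu_1\|\bv\|_{A_0},\qquad
\|\bv\|_{A_0}\ge\mu_0\|\bv\|_Z=\mu_0\|\br\|_{Z^{-1}} .
\]
Together with the coercivity of $A$, these give
\begin{equation}\label{step}
\begin{aligned}
\|(I-\tau AZ^{-1})\br\|_{Z^{-1}}^2
&=\|\br\|_{Z^{-1}}^2-2\tau\,\bv^TA\bv+\tau^2\|A\bv\|_{Z^{-1}}^2\\
&\le\|\br\|_{Z^{-1}}^2-\Big(\frac{c_0}{c_1\mu_1}\Big)^2\|\bv\|_{A_0}^2
\le(1-\theta^2)\|\br\|_{Z^{-1}}^2 .
\end{aligned}
\end{equation}
Hence $\bs_m=(I-\tau AZ^{-1})^m\br_0$ satisfies $\|\bs_m\|_{Z^{-1}}\le(1-\theta^2)^{m/2}\|\br_0\|_{Z^{-1}}$. This vector competes in both GMRES minimizations. So \eqref{weighted} follows at once, and \eqref{euclid} follows from $\|\bs_m\|^2\le\|Z\|\,\|\bs_m\|_{Z^{-1}}^2$ and $\|\br_0\|_{Z^{-1}}^2\le\|Z^{-1}\|\,\|\br_0\|^2$.
\end{proof}

In particular, for discretizations with mesh size $h$ in which $c_1/c_0$ and $\gamma_1/\gamma_0$ stay bounded and $\cond(A_0)=O(h^{-2})$, we have $\cond(Z)\simeq\cond(A_0)=O(h^{-2})$.

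\subsection{The auxiliary preconditioner $W$}\label{sec:W}

A second preconditioner considered in \cite{ABV} is given by $W^{-1}=\frac12(B^{-1}+B^{-T})$. Assume (H0) and (H1). The quantity $\br^TW^{-1}\br$ is the term $\br^T\bu$ in \eqref{chain}, so \eqref{chain} and \eqref{equiv} show that $W^{-1}$ is s.p.d.\ and
\[
\mu_0A_0^{-1}\le W^{-1}\le\mu_1A_0^{-1}.
\]
The proof of Theorem \ref{th:Z} used no property of the s.p.d.\ matrix $Z$ beyond \eqref{ZA}. It therefore applies to $W$, with $\mu_i^{1/2}$ in place of $\mu_i$. Thus $(A,W)$ satisfies (H0) with constants $(c_0\mu_0,c_1\mu_1)$, and \eqref{weighted}, \eqref{euclid} and the contraction estimate \eqref{step} hold for $W$, with $\tau$ and $\theta$ replaced by
\[
\tau_W=\frac{c_0}{c_1^2\mu_1},\qquad
\theta_W=\Big(\frac{c_0}{c_1}\Big)^2\Big(\frac{\gamma_0}{\gamma_1}\Big)^{1/2}.
\]

\section{The combined preconditioners}\label{sec:4}

The combined method of \cite[Section 4.1]{ABV} chooses $\bx_{m+1}$ to minimize an inner product norm of the residual over $\bx_m+S_m$. Here $S_m$ is spanned by the earlier search directions, $B^{-1}\br_m$ and $Z^{-1}\br_m$. A variant uses $B^{-T}\br_m$ in place of $Z^{-1}\br_m$. The next statement contains \cite[Theorems 4.1 and 4.2]{ABV}, and it is deduced in the same way as there.

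\begin{theorem}
Assume {\bf (H0)} and {\bf (H1)}. Let $(M,\vartheta)=(Z,\theta)$ for the combined method and $(M,\vartheta)=(W,\theta_W)$ for its variant. In the norm $\|\cdot\|_*$ that is being minimized,
\[
\|\br_{m+1}\|_*\le\min_{\sigma\in\mathbb R}\|\br_m-\sigma AM^{-1}\br_m\|_* .
\]
If this norm is $\|\cdot\|_{M^{-1}}$, then $\|\br_m\|_{M^{-1}}\le(1-\vartheta^2)^{m/2}\|\br_0\|_{M^{-1}}$.
\end{theorem}

\begin{proof}
In both cases $M^{-1}\br_m\in S_m$, which gives the first inequality. For the second, take $\sigma=\tau$ or $\sigma=\tau_W$ at each step and apply \eqref{step} or its analogue for $W$.
\end{proof}

\section{Comparison of constants and an example}\label{sec:5}

The constants printed in \cite[(3.11), (3.13)]{ABV} for the pair $(A,Z)$ are
\begin{equation}\label{printed}
\widehat\alpha_0=\frac{c_0}{\beta_1},\quad
\widehat\alpha_1=\frac{c_1}{\beta_0},\qquad\text{where}\quad
\beta_0=\frac{c_0^3}{c_1^2\gamma_1},\quad
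\beta_1=\frac{c_1^2}{c_0\gamma_0}.
\end{equation}
The residual bounds \cite[(3.14), (3.15)]{ABV} are \eqref{weighted} and \eqref{euclid} with $\widehat\alpha_0/\widehat\alpha_1$ in place of $\theta$. Since
\[
\frac{\widehat\alpha_0}{\widehat\alpha_1}
=\Big(\frac{c_0}{c_1}\Big)^5\frac{\gamma_0}{\gamma_1}\le\theta,
\]
Theorem \ref{th:Z} implies both of them with the constants \eqref{printed}.

However, $(A,Z)$ need not satisfy (H0) with the constants \eqref{printed}. Replacing any $A$ by $\lambda A$, with $\lambda>0$, multiplies $c_0$ and $c_1$ by $\lambda$ and $Z$ by $\lambda^2$. The best constants for $(A,Z)$ are then divided by $\lambda$, while $\widehat\alpha_0$ and $\widehat\alpha_1$ do not change. The slip is in the bounds for $X=A_0^{-1/2}B^TA_0^{-1/2}$ in the original proof, which should read $\beta_0^2\|\bv\|^2\le\|X\bv\|^2\le\beta_1^2\|\bv\|^2$. With the squares restored, that proof gives the constants
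\[
\frac{c_0}{\beta_1^2}=\alpha_0,\qquad
\frac{c_1}{\beta_0^2}=\Big(\frac{c_1}{c_0}\Big)^4\alpha_1\ge\alpha_1,
\]
so Theorem \ref{th:Z}(i) contains the repaired assertion. The repaired proof gives the residual bounds only with $(c_0/c_1)^9(\gamma_0/\gamma_1)^2$ in place of $\theta$.

For an explicit example, let $n=4$, $A_0=I$ and
\[
A=\diag(G,G),\qquad
G=\begin{pmatrix}t&s\\-s&t\end{pmatrix},\qquad
t>0,\quad\rho=(t^2+s^2)^{1/2}.
\]
Take the subdomains $\{1,2\}$ and $\{3,4\}$, and $I_c=I_1$. Then $(c_0,c_1)=(t,\rho)$ and $(\gamma_0,\gamma_1)=(1,2)$, and
\[
B^{-1}=\diag(2G^{-1},G^{-1}),\qquad Z^{-1}=\rho^{-2}\diag(4,4,1,1).
\]
The best constants for $(A,Z)$ are therefore $t/\rho^2$ and $4/\rho$.

For $t=3/2$ and $s=1/2$ these are $0.6$ and about $2.53$, whereas $\widehat\alpha_0=0.9$ and $\widehat\alpha_1\approx2.34$. So both printed constants fail. A second expression, $c_1^2/(c_0^3\gamma_1)$, is also given for $\widehat\alpha_1$ in \cite[(3.13)]{ABV}. It is a misprint: it differs from $c_1/\beta_0$, and here it equals $10/27$, which is less than $\widehat\alpha_0$.

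In the same example the constants \eqref{alpha} are $t^3/\rho^4$ and $4\rho/t^2$. They tend to the best ones as $s\to0$, so neither can be improved by an absolute factor.

\end{document}
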